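# Approximating Vector-Valued Multi-label Problems on Grids: Almost Polynomial Time up to Dimension Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Functional lifting minimizes total variation plus an arbitrary data term exactly, provided that the labels are scalar. We consider labels in a finite grid of $\mathbb R^p$ on the nearest-neighbor grid with $n^d$ pixels. Here $p$ and $d$ are fixed, and the data term is any non-negative table of size $N$. We compute a labeling within a factor $1+\varepsilon$ of the global optimum in time
$$N^{O(1)}\exp\big((\log n)^{(d-1)/2}(\varepsilon^{-1}\log\log n)^{O(1)}\big).$$
For planar images the time is polynomial, with an exponent independent of $\varepsilon$. For volumes it is almost polynomial, and polynomial time suffices for the ratio $(\log\log n)^{O(1)}$. Under the Exponential Time Hypothesis, the exponent $(d-1)/2$ is optimal for every $d\ge4$, even for $p=2$ and any constant ratio.

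## 1 Introduction

Stereo, optical flow and deformable registration all balance a non-convex matching cost against a regularizer. For scalar labels and total variation, this problem can be solved globally. Ishikawa [1] reduced it to a minimum cut, and Pock, Schoenemann, Graber, Bischof and Cremers [2] found a convex formulation in the continuum.

In flow and registration the labels are vectors, and both methods lose the ordering on which they depend. The question left by [2] is how much of the global guarantee survives.

We show that almost all of it survives for images and volumes. For nearest-neighbor total variation, a fixed label dimension and any non-negative data term, the optimum can be approximated within $1+\varepsilon$. For fixed $\varepsilon$, this takes polynomial time in dimension two and time $N^{(\log\log N)^{O(1)}}$ in dimension three. From dimension four on, the Exponential Time Hypothesis (ETH) rules out every constant ratio in such time. There our upper and lower bounds have the same power of $\log N$ in the exponent.

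The proof returns to the scalar case locally. At most scales, an optimal labeling is close to an affine map plus a scalar function of one coordinate, multiplied by a fixed vector. There are too many such scalar profiles to enumerate along a separator. However, two affordable profiles that cross often can be spliced into a cheaper one. We deduce that a short list of profiles, computed from the data, can replace all the others.

Section 2 states the problem and reviews earlier work. Section 3 develops the algorithm, and Section 4 proves the lower bound. Section 5 lists what remains open.

## 2 Lifting and Metric Labeling

Fix $d\ge2$, $p\ge1$ and an efficiently computable norm $\|\cdot\|$ on $\mathbb R^p$. Let $\Omega=\{1,\dots,n\}^d$ with $n\ge16$, and let $\Gamma=\{0,\dots,k-1\}^p$. We minimize
$$E(v)=\sum_{x\in\Omega}\rho(x,v_x)+\sum_{xy}\|v_x-v_y\|,\qquad v:\Omega\to\Gamma, \tag{1}$$
where $xy$ runs over pairs of nearest neighbors. The input is the table $\rho\ge0$, of size $N\ge n^dk^p$. We write OPT for the minimum.

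Earlier approaches to (1) fall into three groups.

- Functional lifting is exact for $p=1$ [1,2,3]. It has been extended to vector labels [4,5,6], but these relaxations come without a general thresholding theorem. Lavenant [7] explains why local liftings can differ from the convex envelope.
- Problem (1) is an instance of metric labeling, which has an $O(\log|\Gamma|)$-approximation [8,9]. The guarantee for expansion moves depends on the spread of the label distances [10]. See [11] for a survey.
- Planar Markov random fields admit an approximation scheme for the maximization of non-negative scores [12]. This gives no ratio for minimizing (1).

We borrow several ideas. Recursive dissection with simplified interfaces comes from Arora [13]. The square-summability of errors over scales is in the spirit of Dorronsoro [14], and our local model is suggested by Alberti's rank-one theorem [15]. Splicing two labelings is a fusion move [16]. The counting argument of Lemma 5 is due to Alon, Hanneke, Holzman and Moran [17], and is closely related to [18].

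## 3 An Approximation Scheme

**Theorem 1.** *For fixed $d$, $p$ and norm, and for $0<\varepsilon\le1/2$, a deterministic algorithm finds $v$ with $E(v)\le(1+\varepsilon)\mathrm{OPT}$ in time*
$$N^{O(1)}\exp\big((\log n)^{(d-1)/2}(\varepsilon^{-1}\log\log n)^{O(1)}\big).$$
*For $d=2$ this is at most $C_\varepsilon N^{O(1)}$. For $d=3$ there is also a polynomial-time algorithm with ratio $(\log\log n)^{O(1)}$.*

Throughout, constants $C,c>0$ depend only on $d$, $p$ and the norm. Let $J$ be the least integer with $2^J\ge4n/\varepsilon$. Let $m\ge\max(J^{1/3},C\varepsilon^{-2})$ be a power of two, and put
$$R=m^2=2^\lambda,\qquad P=m^{2d+20},\qquad \xi=\frac{\sqrt J\,\log^3m}{\varepsilon m}.$$
We shall obtain
$$\text{ratio }\ 1+C(\varepsilon+\xi+\xi^2)\quad\text{in time}\quad N^{C}\exp\big(C\varepsilon^{-1}m^{d-1}\log^3m\big). \tag{2}$$

### 3.1 Preparation

Replace the norm by a rational polyhedral norm within a factor $1+\varepsilon$, so that all arithmetic is exact. Subtract $\min_\gamma\rho(x,\gamma)$ at every pixel. This can only increase approximation ratios, and it gives $\mathrm{OPT}\le N^C$.

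Let $u$ be an optimal labeling, used only in the analysis. The algorithm tries all constant labelings, so we may assume that $u$ is not constant. Then $\mathrm{OPT}\ge c$.

Extend $\rho$ and $u$ to $\mathbb Z^d$ by reflection, so that edges across a mirror cost nothing. We work on a cube $Q_0$ of side $2^J$ and try every position of its corner in $[0,2^J)^d$. Put $Z=(2^J/n+2)^d\,\mathrm{OPT}$. The copies of $\Omega$ that meet $Q_0$ have total energy at most $Z$, and $Q_0$ contains at least $(2^J/n-2)^d$ whole copies. Restricting a labeling of $Q_0$ of energy $M$ to its best copy therefore gives the ratio $(1+C\varepsilon)M/Z$.

For an edge $e=xy$ let $u_e=(u_x+u_y)/2$. Let $\mathrm{TV}(x)=\frac12\sum_{y\sim x}\|u_x-u_y\|$, and let $Du(x)$ be the $p\times d$ matrix of central differences. Both are extended to sets by summation. Every cube of side $O(2^J)$ has $\mathrm{TV}=O(Z)$.

For a set $S$ of pixels, $\partial S$ is the set of edges leaving it. Given *boundary data* $w:\partial S\to\mathbb R^p$, define
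$$E_S(v;w)=E_S(v)+\sum_{e=xy\in\partial S,\ x\in S}\|v_x-w_e\|,$$
where $E_S$ is (1) restricted to $S$. We write $\|w\|_F=\sum_{e\in F}\|w_e\|$.

Suppose that $S$ is partitioned into pieces, each with a labeling and boundary data. By the triangle inequality, the glued labeling costs at most the sum of the costs of the pieces plus the *seam cost*. The seam cost is the sum of the distances between the two boundary values on each interface edge and on each edge of $\partial S$.

**Definition 1.** A *header* is a pair $(b,\delta)$, where $\delta$ is a power of two, $b\in\delta\mathbb Z^p$, and $\delta,1/\delta,\|b\|\le(Nm)^C$. Its *palette* is $b+\delta\{-P,\dots,P\}^p$. Divide each side of a face of a box into $m$ nearly equal intervals, or into single pixels if it is shorter than $m$. A *plain code* on the face is boundary data that is constant on the resulting patches and takes its values in one palette.

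Let $F$ be a face with longest side $\ell$. Assume that $F$ is a face of a dyadic cube or that $\ell\le m^3$. Let $\mathrm{var}(F)$ be the total variation of $e\mapsto u_e$ along $F$. Then some plain code satisfies
$$\|w-u\|_F\le C(\ell/m)\,\mathrm{var}(F). \tag{3}$$
To see this, take patch means, apply the Poincaré inequality, and round with $\delta\asymp\ell\,\mathrm{var}(F)/(m|F|)$. The means differ by at most $P\delta$. If $\mathrm{var}(F)=0$, a constant code is exact.

### 3.2 Most Scales Are One-Dimensional

A dyadic cube of side $2^j$ has *level* $j$. If $j\ge\lambda$, its *blocks* are its $R^d$ subcubes of level $j-\lambda$. For a weight $\mu\ge\mathrm{TV}$ on the pixels, define
$$\mathrm{irr}_\mu(Q)=\sum_{\text{blocks }Q'}\big|Du(Q')-\mu(Q')A_Q\big|,\qquad A_Q=Du(Q)/\mu(Q),$$
with $0/0=0$.

**Lemma 1.** *Let $\mathrm{TV}\le\mu_{\lambda-1}\le\mu_\lambda\le\cdots$ be weights on a cube $Q_*$ of level $I$. Then*
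$$\sum_{j=\lambda}^{I}\ \sum_{Q\subset Q_*\text{ of level }j}\mathrm{irr}_{\mu_{j-1}}(Q)\le C\sqrt{I\lambda\,\mathrm{TV}(Q_*)\,\mu_I(Q_*)} .$$

*Proof:* Put $\mu_i=\mu_{\lambda-1}$ for $i<\lambda$. Let $\Phi_j=\sum_Q|Du(Q)|^2/\mu_{j-1}(Q)$, summed over level $j$. Then $0\le\Phi_j\le C\,\mathrm{TV}(Q_*)$. With $\mu=\mu_{j-1}$, the variance identity reads
$$\sum_{Q'}\frac{|Du(Q')-\mu(Q')A_Q|^2}{\mu(Q')}=\sum_{Q'}\frac{|Du(Q')|^2}{\mu(Q')}-\frac{|Du(Q)|^2}{\mu(Q)} .$$
Since the weights increase, the sum over level $j$ is at most $\Phi_{j-\lambda}-\Phi_j$. The sum over $j$ telescopes to at most $C\lambda\,\mathrm{TV}(Q_*)$. Now apply Cauchy–Schwarz. □

Let $U$ be a cube of side $s=2^j\ge R$. Fix a large constant $C_1$ and a power of two $C_2\ge2dC_1$. Define
$$\eta(U)=\min_Q\big(\mathrm{irr}_{\mathrm{TV}}(Q)+\mathrm{TV}(Q)/m\big),$$
where $Q$ runs over all cubes of side $C_2s$ that contain the concentric enlargement $C_1U$. Fix also a symmetric $1/m$-net of the unit sphere of $\|\cdot\|$.

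In the next lemma, $u$ is constant on each pixel and positions are measured in units of $s$.

**Lemma 2.** *There exist*

- *$z\in\{\pm1\}^d$ and $\nu\in m^{-1}\mathbb Z^d$ with $\nu_iz_i\ge0$ and $|\nu|\asymp1$,*
- *a vector $a$ in the net,*
- *an affine map $L$ that is constant along $z$,*
- *a step function $F$ with at most $m$ steps,*

*such that*
$$\int_{3U}\|u-L-aF(\nu\cdot x)\|\,dx\le Cs^{1-d}\eta(U).$$
*Moreover, $\sup|F|+\mathrm{Var}\,F+|\nabla L|\le Cms^{1-d}\eta(U)$.*

*Proof:* Let $Q$ attain the minimum in $\eta(U)$, and put $A=A_Q$. Write $\approx$ for equality up to $Cs^{1-d}\eta(U)$ in $L^1$. Let $\tilde u$ be the mollification of $u$ at scale $1/m$, so that $\tilde u\approx u$.

Moving the gradient of $u$ in each block of $Q$ to the center of that block changes $\nabla\tilde u$ by at most $C(m/R)s^{1-d}\mathrm{TV}(Q)$ in $L^1$. Hence, away from $\partial Q$, we have $\nabla\tilde u\approx\theta A$ for a scalar function $\theta$. If $A=0$, then $u$ is approximately constant and we are done.

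Otherwise, let $A^q$ be the largest row of $A$. Choose $z$ with $A^qz=|A^q|_1$, and set
$$\nu=A^q/|A^q|_1,\qquad a=Az/|A^q|_1,\qquad v=\tilde u-a\tilde u^q .$$
Then $\|a\|\asymp1$. For unit vectors $y\perp\nu$,
$$\partial_y\tilde u^q\approx0,\qquad \partial_zv\approx0,\qquad \partial_yv\approx\frac{Ay}{|A^q|_1}\,\partial_z\tilde u^q. \tag{4}$$

Use the coordinates $x=tz+y$, with $t=\nu\cdot x$ and $y\perp\nu$, on a cylinder that contains $3U$ with a margin. Let $F(t)$ be the mean of $\tilde u^q$ over the cross-section at $t$. The first relation in (4) and the Poincaré inequality give $\tilde u^q\approx F$. Within the margin, choose the ends $t_0,t_1$ of the cylinder so that this also holds on the two end sections.

Let $\bar v(y)$ be the mean of $v$ over $t\in[t_0,t_1]$. The second relation gives $v\approx\bar v$. Integrating the third over $t$ gives
$$\partial_y\bar v\approx\frac{Ay}{|A^q|_1}\cdot\frac{F(t_1)-F(t_0)}{t_1-t_0}.$$
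So $\nabla\bar v$ is approximately constant, and $\bar v\approx L$ for an affine function $L$ of $y$ alone.

Both $\mathrm{Var}\,F$ and $|\nabla L|$ are at most $Cs^{1-d}\mathrm{TV}(Q)$. After moving a constant from $F$ to $L$, so is $\sup|F|$. Finally, normalize $a$, round $a$ and $\nu$, and replace $F$ by a function with $m$ equal steps. These changes cost at most $Cs^{1-d}\mathrm{TV}(Q)/m$. □

### 3.3 Profiles and Budgets

A *tile* is a dyadic subcube $T$ of $Q_0$ of side $s\ge R$. Given $z$ and $\nu$, order its $\tau=R^d$ blocks by the value of $\nu\cdot x$ at their centers. Break ties by $z\cdot x$, and then lexicographically. Let $D_t$ be the union of the first $t$ blocks, and let $\Sigma_t$ be the set of edges between $D_t$ and $T\setminus D_t$. Each such edge leaves $D_t$ in one of the directions $z_ie_i$.

Let $\sigma_t$ be the number of edges of $\partial T$ at block $t$. Let $\tilde\sigma_t$ count these edges with sign $+$ for the directions $z_ie_i$ and $-$ for the others. For $1\le t<\tau$ put $\pi_t=\sigma_t/|\Sigma_t|$.

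The trace and Poincaré inequalities, applied to the indicator of $D_t$, give
$$|\Sigma_t|\ge c\min\Big(\sum_{i\le t}\sigma_i,\ \sum_{i>t}\sigma_i\Big).$$
The non-zero $\sigma_i$ are comparable, and $\sigma_1,\sigma_\tau>0$. Summing a harmonic series yields
$$\sum_t\pi_t\le\Pi:=C\log m.$$

**Definition 2.** A *profile* is a function $f:\{1,\dots,\tau\}\to\mathbb R$ with at most $m$ steps. Given $(z,\nu,a,L)$, it prescribes the value $L(e)+af(t)$ on each edge $e\in\Sigma_t$. It prescribes the same value on each edge $e\in\partial T$ at block $t$, and we call these boundary data $w^f$. Here $L$ is evaluated at edge midpoints. The *flux* of $f$ is
$$\Delta_0(f)=0,\qquad \Delta_t(f)=|\Sigma_t|f(t)+\sum_{i\le t}\tilde\sigma_if(i).$$

Let $U$ be the cube of side $s$ in the *unshifted* dyadic grid that contains the corner of $T$. Lemma 2 supplies $(z,\nu,a,L,F)$. The *true profile* $f_T$ consists of the values of $F(\nu\cdot x)$ at the block centers. Let $\omega_T(t)$ be the distance between its prescribed values and $u$ on $\Sigma_t$.

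The *dissection faces* of $T$ are its own faces, together with the faces between sibling dyadic subcubes down to the blocks. Let $\chi(T)$ be the sum, over these faces, of the distance from $u$ to the nearest plain code. Put
$$\zeta(T)=\eta(U)+\chi(T)+\|w^{f_T}-u\|_{\partial T}+\sum_t\pi_t\omega_T(t).$$

**Lemma 3.** *For some position of $Q_0$, we have $\sum_T\zeta(T)\le C(\sqrt J+J/m)Z\log^2m$.*

*Proof:* We average over the position. For each $U$, the corner of the associated tile is uniformly distributed in $U$, while the model of Lemma 2 stays fixed.

The sets $\partial T$ and $\Sigma_t$ move rigidly with $T$ and have $O(s^{d-1})$ edges. On each of these edges, $\nu\cdot x$ is within $C/R$ of the argument at which $F$ is evaluated. Lemma 2 therefore bounds the expectations of $\|w^{f_T}-u\|_{\partial T}$ and of each $\omega_T(t)$ by $C\eta(U)$.

In an auxiliary random dyadic grid, $C_1U$ lies in a single cube of side $C_2s$ with probability at least $1/2$. Each such cube serves $O(1)$ cubes $U$. Lemma 1, with all weights equal to TV, thus gives
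$$\sum_U\eta(U)\le C(\sqrt{J\lambda}+J/m)Z.$$

Finally, a given hyperplane carries faces of level $i$ with probability $2^{-i}$. By (3), the expectation of $\sum_T\chi(T)$ is at most $CJ\lambda Z/m$. □

Fix this position, and let $K=90(\Pi+1)/\varepsilon$. We define *budgets* $\mu_j$, starting from
$$\mu_{\lambda-1}(x)=\rho(x,u_x)+(1+\varepsilon)\mathrm{TV}(x)+\varepsilon Z/|Q_0| .$$
For a tile $T$ of level $j$, put
$$\eta_T=\zeta(T)+\mathrm{irr}_{\mu_{j-1}}(T)+\mu_{j-1}(T)/m^4 .$$
We obtain $\mu_j$ from $\mu_{j-1}$ by spreading the weight $C_3K\eta_T/m$ evenly over each such tile. Here $C_3$ is a large constant.

**Lemma 4.** *$\mu_J(Q_0)\le\big(1+C(\varepsilon+\xi+\xi^2)\big)Z$.*

*Proof:* Let $M=\mu_J(Q_0)$. By Lemmas 1 and 3 and the inequality $J\le m^3$,
$$M\le(1+2\varepsilon)Z+C(\xi+\xi^2)Z+C\xi\sqrt{ZM}+CKM/m^2 .$$
Since $m\ge C\varepsilon^{-2}$, the last term is at most $\varepsilon M$. Now solve for $M$. □

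### 3.4 The Algorithm

For boxes $B\subset Q_0$ and boundary data $w$, we compute a labeling of $B$ and its cost $V(B,w)=E_B(\cdot\,;w)$. Faces on $\partial Q_0$ may be *free*, which means that their edges are omitted.

For each tile and header we also compute a *codebook*. This is a list of pairs $(w,\hat V)$, each stored with a labeling $v$ of the tile such that $E_T(v;w)=\hat V$. All results are memoized.

**Boxes.** Let $\ell$ be the longest side of $B$. In each case we keep the best labeling found.

1. If $B$ is a single pixel, try all labels.
2. If $\ell<m^3$, try every split of that side into two parts of length at most $3\ell/4$. Try every plain code on the new face, and recurse.
3. Otherwise $m2^j\le\ell<m2^{j+1}$ for some $j\ge\lambda$. Try every layer of level-$j$ tiles across that side which leaves two boxes of length at most $3\ell/4$. Try every *layer code*, consisting of a common header and one codebook entry per tile. Recurse on the two boxes, with the entries as boundary data on their new faces.

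Every box reached in step 3 is a union of level-$j$ tiles, because $j$ never increases.

**Slabs.** For a profile $f$ and $S=D_{t'}\setminus D_t$, the values prescribed by $f$ give boundary data on $\partial S$. Assign plain codes to the dissection faces of $T$ so as to minimize the sum of $V(Q',\cdot)$ over the blocks $Q'\subset S$ plus the seam cost on $\partial S$. This is a dynamic program on the dyadic tree of $T$, whose state consists of the codes on $2d$ faces.

Let $V(t,t',f)$ be this minimum plus $|\Sigma_t\cap\Sigma_{t'}|\,|f(t')-f(t)|$. The extra term pays for edges that skip the slab.

**Codebooks.** A *type* is a tuple $(z,\nu,a,L,f(\tau),\kappa,\eta,\beta)$, with $z,\nu,a$ as in Lemma 2. Given the header $(b,\delta)$, we restrict the other entries as follows.

- The value of $L$ at the corner of $T$ lies in the palette.
- The entries of $\nabla L$ and all profile values lie in $\delta\{-P,\dots,P\}$.
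- $\kappa\in(0,1/(1+\varepsilon)]$ is a multiple of $m^{-4}$.
- $\eta\in\delta s^{d-1}\{1,\dots,P\}$ and $\beta\in\eta\{1,\dots,P\}$.

There are at most $m^C$ types.

**Definition 3.** A profile $f$ is *certified* for a type if
$$V(0,\tau,f)\le\beta,\qquad \Delta_\tau(f)\le\kappa\beta+\eta,$$
and there is a function $\omega_f\ge0$ with $\omega_f(0)=\omega_f(\tau)=0$ and $\sum_t\pi_t\omega_f(t)\le\eta$ such that, for all $t<t'$,
$$\kappa V(t,t',f)\le\Delta_{t'}(f)-\Delta_t(f)+\omega_f(t)+\omega_f(t')+\eta. \tag{5}$$

Certification is a linear feasibility problem in $\omega_f$.

Let $r=\lceil30(\Pi+1)/\varepsilon\rceil$. A *splice* of $f$ with another certified profile $g$ of the same type uses the slab solutions of $g$ on at most $r$ disjoint intervals of blocks, and those of $f$ elsewhere. Let $\hat V(f)$ be the least value of $E_T(\cdot\,;w^f)$ over all splices, including the one with no intervals. Define
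$$\mathrm{slack}(f)=\beta-\hat V(f)+K\eta\ \ge K\eta .$$

For each type, scan the certified profiles. Keep $f$ unless a previously kept profile $g$ satisfies $\|w^f-w^g\|_{\partial T}\le\mathrm{slack}(g)$. The codebook consists of the pairs $(w^f,\hat V(f))$ for all kept profiles.

### 3.5 The Codebooks Are Short

A family of partial functions with values $\pm$ *shatters* a set if it realizes every sign pattern on that set.

**Lemma 5** (after [17]). *Let $\mathcal F$ be a family of partial sign functions on $X$ points that shatters no set of size $h$. Suppose that any two members take opposite signs somewhere. Then $|\mathcal F|\le(X+1)^{h\log_2(X+1)}$.*

*Proof:* Let $S_i(\mathcal H)$ count the subsets of $\{i,\dots,X\}$ shattered by $\mathcal H$. If $\mathcal H_\pm$ are the members with sign $\pm$ at $i$, then
$$S_i(\mathcal H)\ge S_{i+1}(\mathcal H_+)+S_{i+1}(\mathcal H_-).$$

To encode a member, start with $\mathcal H=\mathcal F$ and scan the points. At each point, predict the sign whose subfamily has the larger count. If the member has the opposite sign, record the point and restrict $\mathcal H$ to that sign.

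Each record at least halves the count. The count starts at no more than $(X+1)^h$ and stays positive. Two members with the same records never have opposite signs, so the encoding is injective. □

**Proposition 1.** *Every codebook has at most $\exp(C\varepsilon^{-1}\log^3m)$ entries.*

*Proof:* Fix a type, and consider the kept profiles with slack in $[\varsigma,2\varsigma)$, where $\varsigma\ge K\eta$. It takes $O(\log m)$ such ranges to cover all slacks. Put
$$\alpha=\frac{\varsigma}{3(\Pi+1)}\ge\frac{30\eta}{\varepsilon},\qquad W_f(t)=\alpha+\frac{30}{\varepsilon}\,\omega_f(t).$$
For two such profiles $f$ and $g$, let $W=W_f+W_g$ and $H(t)=|\Sigma_t|\,(g(t)-f(t))$. Then
$$\sum_t\pi_tW(t)\le2\alpha(\Pi+1).$$

*Step 1: alternations are few.* Suppose that $H>W$ and $H<-W$ hold alternately at $4r$ increasing indices. They form $2r$ disjoint intervals. The $r$ intervals of least $\pi$-weight each have weight at most $\Pi/r\le\varepsilon/30$.

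Shrink each of these $r$ intervals. First move its left end to a maximizer of $H-W$, and then move its right end to a minimizer of $H+W$ on what remains. The strict inequalities at the ends persist. Inside the new interval $[t,t']$,
$$|H|\le W+\max\big(|H(t)|,|H(t')|\big).$$

Splice $g$ into $f$ on these intervals. Let $G$ be the sum of $|H|$ over the $2r$ ends, so that $G\ge4r\alpha$. Let $Y$ be the sum of $\pi_i|H(i)|$ over the replaced blocks. The seam cost is at most $G+Y$, and
$$Y\le2\alpha(\Pi+1)+\varepsilon G/30\le2\varepsilon G/30 .$$

At every cut, the spliced profile jumps *upward*. So the flux differences of the $2r+1$ pieces sum to at most $\Delta_\tau(f)-G+Y$.

Now add up (5) over the pieces. The terms $\omega_f$ and $\omega_g$ contribute at most $\varepsilon G/30$, because $|H|>W$ at the ends. Also $(2r+2)\eta\le\varepsilon G/30$. Hence
$$\kappa\sum_{\text{pieces}}V\le\kappa\beta-(1-4\varepsilon/30)G.$$
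Since $1/\kappa\ge1+\varepsilon$,
$$\hat V(f)\le\beta-(1+\varepsilon)(1-4\varepsilon/30)G+(1+2\varepsilon/30)G\le\beta-\varepsilon G/2 .$$
But $\varepsilon G/2\ge2\varepsilon r\alpha\ge20\varsigma$, which contradicts $\mathrm{slack}(f)<2\varsigma$.

*Step 2: counting.* Give $f$ a partial sign function on the pairs $(t,y)$ with $1\le t<\tau$ and $y\in\alpha\mathbb Z$. Its value is the sign of $|\Sigma_t|f(t)-y$, and it is defined when the modulus of this number exceeds $W_f(t)$. At most $m^C$ of these points can receive both signs, and we discard the others.

A shattered set cannot contain two points with the same $t$. By Step 1, it therefore has fewer than $4r$ points.

Suppose that two different kept profiles never had opposite signs. Then $|H|\le W+\alpha$ everywhere. As $f(\tau)=g(\tau)$, this would give
$$\|w^f-w^g\|_{\partial T}=\sum_t\pi_t|H(t)|\le3\alpha(\Pi+1)=\varsigma,$$
and the later of the two would have been discarded. So Lemma 5 applies, with $X\le m^C$ and $h=4r\le C\varepsilon^{-1}\log m$. □

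### 3.6 The Codebooks Are Accurate

A header *fits* a tile $T$ if $s^{1-d}\eta_T$ and the distance from $b$ to the mean of $u$ on $T$ are both at most $\sqrt P\,\delta$.

**Proposition 2.** *Let $T$ have level $j$, and put $\mu=\mu_{j-1}$. Suppose that every block satisfies $V(Q',w)\le\mu(Q')+\|w-u\|_{\partial Q'}$. Then the codebook of any header that fits $T$ has an entry with*
$$\hat V+\|w-u\|_{\partial T}\le\mu(T)+CK(\eta_T+\Pi\delta s^{d-1}).$$

*Proof:* Round the true profile $f=f_T$ and the coefficients of $L$ to multiples of $\delta$. By Lemma 2, they lie in the permitted ranges. Put $\eta_0=\eta_T+\Pi\delta s^{d-1}$. The errors $\omega(t)$ of the rounded profile on the cuts satisfy $\sum_t\pi_t\omega(t)\le C\eta_0$. Also $\|w^f-u\|_{\partial T}\le C\eta_0$.

For $S=D_{t'}\setminus D_t$, write $\mathrm{err}=\eta_0+\omega(t)+\omega(t')$. Choosing the nearest plain codes on the dissection faces shows that
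$$V(t,t',f)\le\mu(S)+O(\mathrm{err}). \tag{6}$$

Central differences telescope along grid lines, and $L$ is constant along $z$ up to rounding. Hence
$$Du(S)z=a\big(\Delta_{t'}(f)-\Delta_t(f)\big)+O(\mathrm{err}).$$
On the other hand, put $y=Du(T)z/\mu(T)$. The definition of $\mathrm{irr}_\mu(T)$ gives $Du(S)z=\mu(S)y+O(\eta_0)$. Moreover $\|y\|\le1/(1+\varepsilon)$, because $\mu\ge(1+\varepsilon)\mathrm{TV}$.

Apply a linear functional of norm one that takes the value $1$ at $a$. If its value at $y$ is negative, replace $(a,f)$ by $(-a,-f)$ and negate the functional. Rounding its value at $y$ gives a permitted $\kappa$ with
$$\Delta_{t'}(f)-\Delta_t(f)=\kappa\mu(S)+O(\mathrm{err}). \tag{7}$$

Choose a permitted $\eta\asymp\eta_0$ with a sufficiently large constant, and a permitted $\beta\in[\mu(T)+\eta,\ \mu(T)+2\eta]$. By (6) and (7), $f$ is certified for this type, with $\omega_f=C\omega$.

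So some kept profile $g$, possibly $f$ itself, satisfies
$$\hat V(g)+\|w^g-w^f\|_{\partial T}\le\beta+K\eta.$$
The triangle inequality completes the proof. □

**Proposition 3.** *Let $B$ be a box reached by the algorithm, with longest side less than $m2^{j+1}$, where $j\ge\lambda-1$. Then*
$$V(B,w)\le\mu_j(B)+\|w-u\|_{\partial B}.$$

*Proof:* A single pixel $x$ costs at most $\rho(x,u_x)+\mathrm{TV}(x)+\|w-u\|_{\partial\{x\}}$.

In step 2, some permitted face has $\mathrm{var}(F)\le C\,\mathrm{TV}(B)/\ell$. By (3), splitting there loses at most $C\,\mathrm{TV}(B)/m$. There are $O(\log m)$ rounds of step 2, so the total loss is at most $\varepsilon\,\mathrm{TV}(B)$. This proves the case $j=\lambda-1$.

Now let $j\ge\lambda$, and assume the claim for smaller $j$. Then Proposition 2 applies to tiles of level $j$. Step 3 has at least $m/4$ permitted layers. One of them satisfies
$$\sum_{T\text{ in the layer}}\eta_T\le\frac4m\sum_{T\subset B\text{ of level }j}\eta_T .$$

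This layer has at most $(2m)^{d-1}$ tiles. Let $\eta_*$ be their largest $\eta_T$. The means of $u$ on adjacent tiles differ by at most $Cm^4s^{1-d}\eta_*$. Hence a single header with $\delta\asymp m^{-d}s^{1-d}\eta_*$ fits all of them. It obeys the bounds of Definition 1, by Lemma 4 and because $\mu_{\lambda-1}\ge\varepsilon Z/|Q_0|$.

Choose the entries given by Proposition 2, and bound each seam by comparing both of its sides with $u$. Each edge of $\partial T$ is then charged once, either at a seam or in the estimate for an adjacent box. The loss of this split is therefore at most
$$\frac{CK}{m}\sum_{T\subset B\text{ of level }j}\eta_T.$$

Along any branch, at most $3d$ splits use the same $j$, since $(3/4)^3<1/2$. For large $C_3$, their total loss is at most $(\mu_j-\mu_{j-1})(B)$. □

*Proof of Theorem 1:* Run the algorithm on $Q_0$ with free faces. Proposition 3 and Lemma 4 give the ratio in (2).

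For the running time, note that there are $(Nm)^C$ positions, boxes and headers. Each face of a box is free or carries the restriction of one plain code or one layer code. By Proposition 1, the number of these codes is at most
$$N^C\exp(C\varepsilon^{-1}m^{d-1}\log^3m).$$
A codebook requires $m^{Cm}$ profiles, $m^{Cr}$ sets of cuts, and the dynamic programs for the slabs. All of this fits in the time bound of (2).

For the first claim, take $m\asymp\varepsilon^{-2}\sqrt J\log^3(J/\varepsilon)$, so that $\xi\le C\varepsilon$, and rescale $\varepsilon$. For $d=2$, the exponential factor is at most $C_\varepsilon n$.

For the last claim, let $d=3$ and $\varepsilon=1/2$, and take $m\asymp\sqrt J/\log^2J$. The time is then polynomial, and the ratio is $O(\log^{10}J)$. □

## 4 A Matching Lower Bound

By the sparsification lemma, ETH implies that 3-SAT with $v$ clauses cannot be decided in time $2^{o(v)}$ [19].

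**Theorem 2.** *Assume ETH. Fix $d\ge4$, $p=2$, any norm and any $\vartheta>0$. No algorithm approximates (1) within a constant factor in time*
$$N^{O(1)}\exp\big((\log N)^{(d-1)/2-\vartheta}\big).$$
*No polynomial-time algorithm has the ratio $(\log N)^{1/2-1/(d-1)-\vartheta}$.*

We superpose $H$ copies of one constraint problem at different scales. If it is satisfiable, their gradients partly cancel and the cost grows like $\sqrt H$. If it is not, each scale forces its own jumps and the cost grows like $H$.

*Proof:* **A constraint problem on the grid.** Dinur's quasi-linear PCP theorem [20] turns a formula with $v$ clauses into a binary constraint problem of size $v'=v\,(\log v)^{O(1)}$, with bounded degree and alphabet. It is satisfiable if the formula is. Otherwise every assignment violates at least $cv'$ constraints.

We route this problem in a grid of side $q\asymp(v')^{1/(d-1)}$; compare [21]. Place the variables in one hyperplane, and split the constraints into $O(1)$ matchings. By König's edge-coloring theorem and induction, every permutation of the hyperplane is a product of $2d-3$ permutations that each move points along a single axis. Each of these can be routed with bounded congestion by using the remaining axis: item $i$ of a line rises to height $i$, moves across, and descends.

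Let each site store the values carried by the paths through it, and require neighbors to agree. Each original constraint is checked at the end of its path. We obtain nearest-neighbor constraints over a fixed alphabet $\{1,\dots,A\}$. In the unsatisfiable case, at least $cq^{d-1}$ of them always fail. Add an unconstrained margin, and repeat the instance on $\mathbb Z^d$ with period $q$.

**The data term.** Let $H$ be a positive integer. Let $\Lambda\asymp Hq$ be a multiple of $10q$ with a sufficiently large constant. Put $s_j=\Lambda^j$ and $n=\Lambda^{H+1}$. For a site $i\in\mathbb Z^d$, let $S_i$ be the union of the $d$ segments $10i+[-6,6]e_l$. Define
$$h_{j,i}(x)=\min\big(s_j,\ (2s_j-\mathrm{dist}_\infty(x,s_jS_i))_+\big).$$
The *core* of $(j,i)$ is the set where $h_{j,i}=s_j$.

Color the sites as a checkerboard. Let $\mathbf e(i)$ be the first or second unit vector of $\mathbb R^2$, according to the color of $i$. For fixed $j$, sites of the same color have disjoint sets $\{h_{j,i}>0\}$. The cores of adjacent sites share a constant fraction of their pixels.

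The *allowed* labels at $x$ are
$$\sum_{j=1}^H\sum_i\alpha_{j,i}\,h_{j,i}(x)\,\mathbf e(i),\qquad \alpha_{j,i}\in\{\pm1,\dots,\pm A\}. \tag{8}$$
Here $(|\alpha_{j,i}|,|\alpha_{j,i'}|)$ must satisfy the constraint between $i$ and $i'$ whenever both amplitudes at $x$ are positive. After a translation, these labels lie in $\{0,\dots,n\}^2$. Set $\rho=0$ on them and $\rho=n^{d+1}$ elsewhere. The table can be built in time $N^{O(1)}$, and $\log N=O(H\log(Hq))$.

**The satisfiable case.** Use a satisfying assignment at every scale, multiplied by an independent random sign for each scale. Across an edge, each scale changes by $O(1)$. The second moment of the total change is therefore $O(H)$, and
$$\mathrm{OPT}\le C\sqrt H\,n^d.$$

**The unsatisfiable case.** Consider a labeling that uses only allowed labels, and fix a representation (8) at each pixel.

Call a pixel *$j$-clear* if, for every $j<l\le H$, all its coordinates are farther than $C_4s_{l-1}$ from $s_l\mathbb Z$. Here $C_4$ is a large constant. At two adjacent $j$-clear pixels, each $h_{l,i}$ with $l>j$ either vanishes at both or exceeds $C_4s_{l-1}$ at both.

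A *$j$-break* is an edge between $j$-clear pixels in the core of some $(j,i)$ across which $\alpha_{j,i}$ changes. On such an edge, consider the component $\mathbf e(i)$ of the label and the largest scale $l\ge j$ at which its active coefficient changes. That change contributes at least $s_j$ if $l=j$, and at least $C_4s_{l-1}$ otherwise. All other terms contribute $O(s_{l-1}+H)$.

Hence a $j$-break costs at least $cs_j$. Since the $s_j$ grow geometrically,
$$E\ge c\sum_js_j\cdot\#\{j\text{-breaks}\}.$$

The period cells of scale $j$ have side $10qs_j$. All but a fraction $CHq/\Lambda\le1/2$ of them consist of $j$-clear pixels. In such a cell, give each site the most frequent coefficient on its core. The absolute values of these coefficients violate at least $cq^{d-1}$ constraints.

For a violated constraint, every pixel in the overlap of the two cores disagrees with one of the two chosen coefficients. So in one of the cores, a constant fraction of the pixels differs from the most frequent value. By the relative isoperimetric inequality, this core contains at least $cs_j^{d-1}$ breaks.

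Summing over the constraints, cells and scales gives $E\ge cHn^d/q$. A labeling with a forbidden label costs even more.

**Parameters.** The two cases differ by the factor $c\sqrt H/q$.

To exclude a given constant ratio, let $H$ be a large constant multiple of $q^2$. Then $\log N=O(q^2\log q)$, and the first running time in the theorem is $2^{o(v)}$.

For the second claim, let $H=\lceil q^{d-1-\vartheta'}\rceil$ with a small $\vartheta'>0$. Then $N^{O(1)}=2^{o(v)}$, and the gap exceeds the stated ratio. □

## 5 Conclusion

With vector labels of fixed dimension, nearest-neighbor total variation can be minimized to any fixed relative accuracy in polynomial time on images, and in almost polynomial time on volumes. Under ETH this fails in every higher dimension, where $(d-1)/2$ is the correct power of $\log N$ in the exponent.

Isotropic forward-difference total variation is within a factor $\sqrt d$ of the Euclidean case of (1). Theorem 2 and the ratio $(\log\log n)^{O(1)}$ therefore carry over to it, while the ratio $1+\varepsilon$ becomes $\sqrt d+\varepsilon$.

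Two questions remain open. The first is whether the powers of $\log\log n$ can be removed for $d=3$, which would give a polynomial-time approximation scheme for volumes. The second is whether the splicing argument can strengthen a practical convex relaxation. The constants in the present algorithm are far too large for direct use.
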